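# Double Eigenvalue Hemivariational Inequalities without Upper Growth Conditions: Normalized Solutions and Multiplicity

Claude

*Autonomous unpublished manuscript*

We study a double eigenvalue hemivariational inequality whose energy need not be locally Lipschitz, or even finite. The principal part is assumed to be a bounded potential operator and the spectral operators to be compact. In spaces with a cut-off property, which include the usual Sobolev spaces of every integer order, we find a solution with both components normalized, under only a lower growth bound on the superpotential. For even energies satisfying a one-sided radial condition, and infinite dimensional normalization spheres, we find infinitely many such solutions, with unbounded eigenvalues. Under the classical directional growth conditions, one normalized solution exists without the cut-off property.

*Keywords:* Double eigenvalue problem; Hemivariational inequality; Sign condition; Ljusternik–Schnirelman theory

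## 1. INTRODUCTION AND STATEMENT OF THE PROBLEM

Hemivariational inequalities describe equilibria governed by nonconvex, nonsmooth energies [13]. Double eigenvalue problems of this type go back to Motreanu and Panagiotopoulos [11]. Multiple solutions on a sphere-like manifold were obtained in [2] for locally Lipschitz energies. Panagiotopoulos, Bocea and Rădulescu [14] treated energies which are not locally Lipschitz. Their theorem asserts the existence of one solution, which may be zero, with eigenvalues chosen in advance to make the problem coercive. Here we look for solutions with two nonzero components of prescribed size, under weaker growth conditions.

Let $\Omega\subset\mathbb R^d$ be open and bounded. Let $V$ be a real Hilbert space compactly embedded in $L^p(\Omega;\mathbb R^N)$, $1<p<\infty$, with $V\cap L^\infty$ dense in $V$. For $u=(u_1,u_2)$ in the Hilbert space $X=V\times V$ we write $[u]=u_1-u_2$ and, pointwise, $|u|=|u_1|+|u_2|$.

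For $i=1,2$, let $a_i$ be a continuous bilinear form on $V$ with $a_i(v,v)\ge c\|v\|^2$, $c>0$. Let $C_i:V\to V$ be monotone and demicontinuous, and let $B_i:V\to V$ be linear, bounded and selfadjoint. We set
$$(Tu,v)=\sum_{i=1}^2\{a_i(u_i,v_i)+(C_i(u_i),v_i)\},\qquad B_\lambda u=(\lambda_1B_1u_1,\lambda_2B_2u_2).$$
Let $j:\Omega\times\mathbb R^N\to\mathbb R$ be a Carathéodory function, normalized by $j(x,0)=0$, such that
$$|j(x,\xi)-j(x,\eta)|\le\beta(x,R)|\xi-\eta|\quad\text{for }|\xi|,|\eta|\le R,\tag{1}$$
where $\beta$ is integrable in $x$ and nondecreasing in $R$. Clarke's directional derivative and generalized gradient [5] are denoted by $j^0$ and $\partial j$. The problem is the following.

**(P)** Find $u\in X$ and $\lambda\in\mathbb R^2$ such that
$$(Tu,v)+\int_\Omega j^0(x;[u],[v])\,dx\ge(B_\lambda u,v)\quad\text{for all }v\in X.$$

The integral is taken to be $+\infty$ if the positive part of the integrand is not integrable. In [14], Naniewicz's directional growth conditions are imposed:
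$$j^0(x;\xi,-\xi)\le k(x)|\xi|,\tag{2}$$
$$j^0(x;\xi,\eta-\xi)\le\alpha(x,\rho)(1+|\xi|^s)\quad\text{for }|\eta|\le\rho,\ \rho>0.\tag{3}$$
Here $0\le k\in L^{p'}(\Omega)$, $1\le s<p$ and $0\le\alpha(\cdot,\rho)\in L^{p/(p-s)}(\Omega)$.

We shall use two structural hypotheses which are not made in [14].

**(H1)** Each $a_i$ is symmetric and each $B_i$ is compact. Each $C_i$ is bounded on bounded sets and is the Gâteaux gradient of a functional $\Phi_i$.

**(H2)** Given $v\in X$ and $M,\varepsilon>0$, there is $R>0$ with the following property. For every $w\in X$ with $\|w\|\le M$ there is a measurable $\theta:\Omega\to[0,1]$ such that
$$\theta=0\ \text{ a.e. on }\{|v|+|w|>R\},\qquad\theta v\in X,\qquad\|\theta v-v\|\le\varepsilon.$$

If $V$ is continuously embedded in $L^\infty$, then (H2) holds with $\theta=1$. It also holds in the usual Sobolev spaces, whatever the order and the dimension (Proposition 1).

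Fix nonzero real numbers $r_1,r_2$ such that
$$S=\{u\in X:(B_1u_1,u_1)=r_1,\ (B_2u_2,u_2)=r_2\}$$
is nonempty. Let $\kappa\ge0$, $0\le h\in L^1(\Omega)$ and $\omega(x,t)=k(x)t+\kappa t^p/p$. In place of the pair (2), (3) we use one of the conditions
$$j(x,\xi)\ge-h(x)-\omega(x,|\xi|),\tag{4}$$
$$j^0(x;\xi,-\xi)\le k(x)|\xi|+\kappa|\xi|^p.\tag{5}$$
We also require the following, which is void if $\kappa=0$:
$$\kappa\|u\|_{L^p}^p=o(\|u\|^2)\quad\text{as }\|u\|\to\infty,\ u\in S.\tag{6}$$
Condition (2) is (5) with $\kappa=0$, and (5) implies (4) by integration along rays. Under (H1) and (4) the energy
$$E(u)=\Psi(u)+\int_\Omega j(x,[u])\,dx,\qquad\Psi(u)=\sum_{i=1}^2\{\tfrac12a_i(u_i,u_i)+\Phi_i(u_i)\},$$
takes values in $(-\infty,+\infty]$.

**Definition 1** Let $u\in X$ and $\lambda\in\mathbb R^2$. For a measurable $\chi$ with $\chi(x)\in\partial j(x,[u](x))$ a.e., consider the identity
$$(Tu,v)+\int_\Omega\chi\cdot[v]\,dx=(B_\lambda u,v).\tag{7}$$
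We call $(u,\lambda)$ a *solution* if $\chi$ can be chosen so that every $v\in X$ with $(\chi\cdot[v])^+\in L^1$ satisfies $\chi\cdot[v]\in L^1$ and (7). We call it an *$L^1$-solution* if $\chi$ can be chosen in $L^1$ so that (7) holds for all $v\in X\cap L^\infty$.

The second notion is the one used in [14]. The first follows ideas of Brezis and Browder [3] and Degiovanni and Zani [7]. Since $\chi\cdot[v]\le j^0(x;[u],[v])$, a solution satisfies (P) for every $v\in X$. Under (H2), the test functions allowed in (7) are dense in $X$.

Our main result is the following.

**THEOREM 1** *Assume (H1), (H2) and (6).*

*(i) If (4) holds, there is a solution $(u,\lambda)$ such that $u$ minimizes $E$ on $S$.*

*(ii) Suppose that (5) holds, that $j(x,\cdot)$ is even and that $C_1,C_2$ are odd. Suppose also that each form $r_i(B_iv,v)$ is positive definite on subspaces of arbitrarily large finite dimension. Then there are solutions $(u^n,\lambda^n)$ with*
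$$u^n\in S,\qquad\|u^n\|\to\infty,\qquad r_1\lambda_1^n+r_2\lambda_2^n\to+\infty.$$

*(iii) If (3) and (5) hold, every solution is an $L^1$-solution.*

The next result has exactly the function space and growth assumptions of [14].

**THEOREM 2** *Assume (H1), (2) and (3). Then there is an $L^1$-solution $(u,\lambda)$ such that $u$ minimizes $E$ on $S$.*

*Remarks*

1. The hypotheses of [14] alone do not give a nonzero solution. Take $V=H^1_0((0,\pi);\mathbb R^2)$, $a_i=(\cdot,\cdot)_V$, $j=0$ and $(B_iu,v)=\int u\cdot v$. Let $C_iv=v^\perp$ be the rotation by $\pi/2$, which is monotone but not potential. Testing (7) with $(u_1^\perp,u_2^\perp)$ gives $u=0$.

2. The symmetry assumption in (ii) cannot be omitted. Let $(e_n)$ be an orthonormal basis of $V=H_0^1(0,\pi)$. Take $a_i=(\cdot,\cdot)_V$, $j=0$, $r_i=1$, $B_ie_n=e_n/\sqrt n$ and $C_i\equiv-\sum n^{-3/4}e_n$. The problem on $S$ reduces to $\sum_n n^{-1}(\sqrt n-\lambda_i)^{-2}=1$. If $\sqrt n<\lambda_i<\sqrt{n+1}$, the $n$th term exceeds $4$. On $(-\infty,1)$ the sum increases from $0$ to $\infty$. Hence $S$ contains exactly one solution.

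Further existence results under unilateral growth conditions appear in [10,12]. The multiplicity results closest to ours are of two kinds. For convex energies of arbitrary growth there are Ljusternik–Schnirelman theorems in Orlicz spaces [9,16]. For first order nonconvex functionals with one-sided conditions there are results based on the weak slope [6,8,15]. That method needs a slope condition above the graph of the energy, which prevents minimax levels from being lost. To our knowledge, Theorem 1(ii), which concerns vector-valued problems of any order, is not covered by these results, even when (3) holds.

The difficulty is that the energy may drop in the limit along approximate critical points. Different minimax levels could then produce the same solution. We therefore do not try to show that these levels are attained. We show instead that a norm-bounded set can be deformed to bounded energy at an arbitrarily small cost, uniformly in the approximation (Lemma 4). This forces solutions of large norm. We do not know whether (ii) remains true with (3) in place of (H2).

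## 2. A LIPSCHITZ APPROXIMATION APPROACH

In this section (H1), (4) and (6) are assumed. Replacing $B_i$ by $B_i/r_i$ and $\lambda_i$ by $r_i\lambda_i$, we suppose in Sections 2 and 3 that $r_1=r_2=1$. Put $b_i(v)=(B_iv,v)$ and $S_M=\{w\in S:\|w\|\le M\}$.

The set $S$ is a smooth submanifold of $X$ and is sequentially weakly closed. Its normal space at $w$ is $\{B_\lambda w:\lambda\in\mathbb R^2\}$. We denote by $P_w$ the orthogonal projection onto the tangent space. The functional $\Psi$ is Lipschitz on bounded sets, and
$$\Psi(v)\ge\Psi(u)+(Tu,v-u)+\tfrac c2\|v-u\|^2.\tag{8}$$

We regularize $j$ by the classical Pasch–Hausdorff envelope:
$$g(x,\xi)=j(x,\xi)+\omega(x,|\xi|),\qquad g_n(x,\xi)=\inf_\zeta\{g(x,\zeta)+n|\xi-\zeta|\},$$
and $j_n(x,\xi)=g_n(x,\xi)-\omega(x,|\xi|)$. The function $g_n$ is measurable in $x$ and $n$-Lipschitz in $\xi$. It satisfies $-h\le g_n\le g$, and it is even if $j$ is.

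**LEMMA 1** *(a) There is a function $\ell(x,R)$, integrable in $x$ and continuous and nondecreasing in $R\ge0$, with the following properties. On the ball $|\xi|\le R+1$ the functions $j,j_n,g_n$ are $\ell(x,R)$-Lipschitz, and $j_n=j$ there whenever $n\ge\ell(x,R)$.*

*(b) If (5) holds, then $g\ge0$ and $g_n(x,t\xi)\le g_n(x,\xi)$ for $0\le t\le1$. Moreover $\eta\cdot\xi\ge-k|\xi|-\kappa|\xi|^p$ for all $\eta\in\partial j_n(x,\xi)$.*

*Proof* (a) On the ball of radius $R$, the functions $j$, $\omega(x,|\cdot|)$ and $g$ have Lipschitz constant $\beta_1(x,R)=\beta(x,R)+k(x)+\kappa R^{p-1}$. Put
$$\gamma(x,R)=h(x)+(R+1)\beta_1(x,R+1).$$
Let $n\ge\gamma(x,R)$ and $|\xi|\le R$. Then $g(x,\zeta)+n|\xi-\zeta|\ge g(x,\xi)$ for all $\zeta$. For $|\zeta|\le R+1$ this is the Lipschitz bound. Otherwise the left side is at least $n-h\ge R\beta_1(x,R)$.

Thus $g_n=g$ on this ball if $n\ge\gamma$. For every $n$, therefore, $g_n$ is $\gamma$-Lipschitz and $j_n$ is $2\gamma$-Lipschitz on it. Set $\ell(x,i)=2\gamma(x,i+2)$ for integers $i\ge0$ and interpolate linearly.

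(b) By (5), $t\mapsto g(x,t\zeta)$ is nondecreasing on $[0,\infty)$. Hence $g\ge0$ and, for $0\le t\le1$,
$$g_n(x,t\xi)\le\inf_\zeta\{g(x,t\zeta)+nt|\xi-\zeta|\}\le g_n(x,\xi).$$
Consequently $g_n(x,\xi'-t\xi)-g_n(x,\xi')\le nt|\xi'-\xi|$, so $g_n^0(x;\xi,-\xi)\le0$. It follows that $j_n$ satisfies (5), which is the last assertion. ∎

Define
$$G_n(u)=\int_\Omega g_n(x,[u])\,dx,\qquad K(u)=\int_\Omega\omega(x,|[u]|)\,dx,\qquad E_n=\Psi+G_n-K.$$
Both $G_n$ and $K$ are Lipschitz on bounded subsets of $L^p$. By (6) and (8) there is $C_0$, independent of $n$, such that
$$\tfrac c4\|u\|^2-C_0\le E_n(u)\le E(u)\quad\text{on }S.\tag{9}$$

For $\sigma\ge0$, we say that $u\in S$ is *$(n,\sigma)$-critical* if there are $\lambda\in\mathbb R^2$ and $\chi\in L^{p'}$, with $\chi\in\partial j_n(x,[u])$ a.e., such that
$$\Big|(Tu-B_\lambda u,v)+\int_\Omega\chi\cdot[v]\,dx\Big|\le\sigma\|v\|\quad\text{for all }v\in X.\tag{10}$$

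We use the Aubin–Clarke theorem [5, Theorem 2.7.5]: if an integrand has a global Lipschitz constant in $L^{p'}$, every generalized gradient of its integral on $L^p$ is a pointwise selection of generalized gradients. This applies to $g_n-k|\xi|$, and the remaining term of $j_n$ is $C^1$. So every element of $\partial E_n(u)$ has the form $v\mapsto(Tu,v)+\int\chi\cdot[v]$, with $\chi$ as above.

Suppose that $w\in S$ is not $(n,\sigma)$-critical. The element $\zeta$ of least norm in the weakly compact convex set $P_w\partial E_n(w)$ then has $\|\zeta\|>\sigma$. The unit tangent vector $v_w=-\zeta/\|\zeta\|$ satisfies
$$E_n^0(w;v_w)<-\sigma.\tag{11}$$
In particular, every minimizer of $E_n$ on $S$ is $(n,0)$-critical.

**LEMMA 2** *Assume (H2). Let $u^n$ be a bounded sequence of $(n,\sigma_n)$-critical points, where $n$ runs through an infinite set and $\sigma_n\to0$. Suppose that (5) holds or that $u^n$ converges strongly. Then a subsequence converges strongly to some $u\in S$, and $(u,\lambda)$ is a solution for some $\lambda$.*

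*Proof* Let $\lambda^n,\chi_n$ be as in (10). We may assume that $u^n\to u\in S$ weakly in $X$, strongly in $L^p$ and a.e., and that $Tu^n\rightharpoonup T_\infty$.

*Step 1: the multipliers.* Apply (H2) with $v=u$ and $w=u^n$, obtaining $R$ and cut-offs $\theta_n$. If $\varepsilon$ is small and $n$ is large, then $(B_iu_i^n,\theta_nu_i)\ge1/2$. Also $|\chi_n\cdot\theta_nu_i|\le R\ell(x,R)$. Testing (10) with $(\theta_nu_1,0)$ and $(0,\theta_nu_2)$ shows that $\lambda^n$ is bounded. We may assume that $\lambda^n\to\lambda$.

*Step 2: the selection.* The function $D(x)=1+\ell(x,\sup_n|u^n(x)|)$ is finite a.e., and $|\chi_n|\le D$. Along a subsequence, $\chi_n/D$ converges weakly* in $L^\infty$ to a limit which we write as $\chi/D$.

For $n\ge D(x)$ we have $\chi_n(x)\in\partial j(x,[u^n](x))$. By upper semicontinuity of $j^0$,
$$\limsup_n\chi_n(x)\cdot\eta\le j^0(x;[u](x),\eta)\quad\text{for all }\eta\in\mathbb R^N.$$
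By Mazur's lemma, suitable convex combinations of the tails of $(\chi_n)$ converge a.e. to $\chi$. Therefore $\chi\in\partial j(x,[u])$ a.e. This step does not use (H2).

*Step 3: the equation.* Fix $v\in X$ and $\varepsilon>0$. Let $R,\theta_n$ now be given by (H2) for $v$ and $w=u^n$. A subsequence of $\theta_nv$ converges weakly in $X$, in $L^p$ and a.e. Its limit has the form $\theta^\varepsilon v$, with $0\le\theta^\varepsilon\le1$ and $\|\theta^\varepsilon v-v\|\le\varepsilon$.

The functions $\theta_n\chi_n\cdot[v]$ converge to $\theta^\varepsilon\chi\cdot[v]$ weakly in $L^1(\{D\le t\})$ for every $t$. They are dominated by $R\ell(\cdot,R)$. Hence so is their limit, and the convergence is weak in $L^1(\Omega)$. Testing (10) with $\theta_nv$ gives
$$\Big|(T_\infty-B_\lambda u,v)+\int_\Omega\theta^\varepsilon\chi\cdot[v]\,dx\Big|\le\varepsilon\sup_n\|Tu^n-B_{\lambda^n}u^n\|.$$
Choose a sequence $\varepsilon\to0$ along which $\theta^\varepsilon v\to v$ a.e. If $(\chi\cdot[v])^+\in L^1$, Fatou's lemma shows that $(\chi\cdot[v])^-\in L^1$. Dominated convergence then gives (7) with $T_\infty$ in place of $Tu$.

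*Step 4: strong convergence.* Since $T$ is demicontinuous, it remains to prove that $u^n\to u$ strongly when (5) holds. Take $\theta_n$ as in Step 1, now with arbitrary $\varepsilon\in(0,1)$. Lemma 1 gives
$$\begin{aligned}-\chi_n\cdot[u^n-\theta_nu]&=-(1-\theta_n)\chi_n\cdot[u^n]-\theta_n\chi_n\cdot[u^n-u]\\&\le(k+\kappa|u^n|^{p-1})(1-\theta_n)|u^n|+\ell(x,R)\theta_n|u^n-u|.\end{aligned}$$
The last term tends to $0$ in $L^1$, because $\theta_n|u^n-u|\le R$. Moreover
$$\|(1-\theta_n)u^n\|_{L^p}\le\|u^n-u\|_{L^p}+C\varepsilon.$$
Test (10) with $u^n-\theta_nu$, and use Hölder's inequality and the compactness of $B_i$. We obtain $\limsup(Tu^n,u^n-u)\le C\varepsilon$, with $C$ independent of $\varepsilon$. Strong monotonicity of $T$ yields $u^n\to u$. ∎

Set $\|u\|_0=\|u\|_{L^p}+\|B_1u_1\|+\|B_2u_2\|$. Weakly convergent sequences in $X$ converge in this norm.

**LEMMA 3** *Assume (H2), and let $M,\varepsilon,\rho>0$. There is $R^*$ such that for each $w\in S_M$ one can find $R\in[\rho,R^*]$, a measurable $\theta:\Omega\to[0,1]$ and $z\in X$ with*
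$$|z|\le R,\qquad\|z\|\le M+1,\qquad\theta=0\text{ and }z=0\text{ on }\{|w|>R\},$$
$$\|z-w\|_0<\varepsilon,\qquad\Psi(z)<\Psi(w)+\varepsilon,\tag{12}$$
$$\int_\Omega\ell(x,3R)|z-\theta w|\,dx<\varepsilon.$$

*Proof* Otherwise there are $w^i\in S_M$ admitting no such triple with $R\le i$. We may assume that $w^i\to v$ weakly and a.e. Apply (H2) to $v$ with a tolerance $\varepsilon'\le1$. This gives $R\ge\rho$ and cut-offs $\theta_i$ associated with $w^i$.

The functions $z^i=\theta_iv$ have the required bounds and support. Since $\Psi$ is weakly lower semicontinuous and Lipschitz on bounded sets,
$$\|z^i-w^i\|_0\le C\varepsilon'+o(1),\qquad\Psi(z^i)\le\Psi(v)+C\varepsilon'\le\Psi(w^i)+C\varepsilon'+o(1).$$
Finally, $\int\ell(x,3R)\theta_i|v-w^i|\,dx\to0$ by dominated convergence. For small $\varepsilon'$ and large $i$ this is a contradiction. ∎

**LEMMA 4** *Assume (H2) and (5), and let $\Psi$ and $j(x,\cdot)$ be even. Given $M,\eta>0$, there is $L$ with the following property. For every $n$ and every compact symmetric $A\subset S_M$ there is a continuous map $H:[0,1]\times A\to S$, odd in the second variable, such that*
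$$H(0,w)=w,\qquad E_n(H(t,w))\le E_n(w)+\eta,\qquad E_n(H(1,w))\le L.$$

*Proof* Put $\ell_n=\min\{\ell,n\}$, so that $g_n(x,\cdot)$ is $\ell_n(x,R)$-Lipschitz on the ball of radius $R$. Below, $C$ denotes constants independent of $n,A,w,t,\varepsilon$.

*Step 1: continuous choices.* A triple $(R,\theta,z)$ given by Lemma 3 for $w$ satisfies (12) and
$$\int_\Omega\ell_n(x,|w|+2R)|z-\theta w|\,dx<\varepsilon,\tag{13}$$
$$\int_\Omega\ell_n(x,|w|+R^*)|z|\,dx<1+R^*\|\ell(\cdot,2R^*)\|_{L^1}.\tag{14}$$
For fixed $n$ these integrals are continuous in $w$. So (12)–(14) persist, with the same triple, on a neighbourhood of $w$.

Take a finite cover of $A$ by such neighbourhoods, with triples $(R_l,\theta^l,z^l)$ and a subordinate continuous partition of unity $(\pi_l)$. The inequalities are invariant under $(w,z)\mapsto(-w,-z)$. We may thus replace each triple by two: $(R_l,\theta^l,z^l)$ with weight $\pi_l(w)/2$, and $(R_l,\theta^l,-z^l)$ with weight $\pi_l(-w)/2$. After relabelling, $\sum_l\pi_l(w)z^l$ is odd in $w$, and the $l$th triple satisfies (12)–(14) wherever $\pi_l(w)>0$.

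We use this construction twice. First take $\varepsilon=1/(4M)$ and $\rho=1$, and denote the resulting $R^*$ by $R_0$. We obtain an odd continuous map $e=e(w)$ with
$$|e|\le R_0,\quad\|e\|\le M+1,\quad\|e-w\|_0\le\frac1{4M},\quad\int_\Omega\ell_n(x,|w|+R_0)|e|\,dx\le C.\tag{15}$$
Next take $\rho=R_0$ and a small $\varepsilon$, to be fixed below. From now on $R^*$ and the triples refer to this second choice. We number the triples so that $R_0\le R_1\le R_2\le\dots\le R^*$.

*Step 2: the homotopy.* Put
$$y=(1-t)w+t\sum_l\pi_l(w)z^l.$$
Then $\|y\|\le M+1$, $\|y-w\|_0\le\varepsilon$ and, by convexity, $\Psi(y)\le\Psi(w)+\varepsilon$. For small $\varepsilon$ and $i=1,2$ we have $|1-b_i(y_i)|\le C\varepsilon$ and
$$\mu_i:=(B_iy_i,e_i)=1+(B_i(e_i-w_i),w_i)+(B_i(y_i-w_i),e_i)\ge\tfrac12.$$
The equation $b_i(y_i+\tau_ie_i)=1$ therefore has the root
$$\tau_i=\frac{1-b_i(y_i)}{\mu_i+\sqrt{\mu_i^2+b_i(e_i)(1-b_i(y_i))}}.$$
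It is continuous in $(t,w)$, even in $w$ and zero at $t=0$, and $|\tau_i|\le C\varepsilon\le1$.

Define $\delta=(\tau_1e_1,\tau_2e_2)$ and $H(t,w)=y+\delta\in S$. This map is continuous and odd in $w$, and $H(0,w)=w$. Moreover
$$\Psi(H)-K(H)\le\Psi(w)-K(w)+C\varepsilon.\tag{16}$$

*Step 3: the nonsmooth term.* Let $\vartheta=1-t+t\sum_l\pi_l\theta^l$, a function with values in $[0,1]$. Define
$$\xi^0=\vartheta w+\delta,\qquad\xi^l=\xi^{l-1}+t\pi_l(z^l-\theta^lw).$$
The last of these functions is $H$. Explicitly,
$$\xi^l=\Big(1-t+t\sum_{i>l}\pi_i\theta^i\Big)w+t\sum_{i\le l}\pi_iz^i+\delta.$$
Because the radii are ordered, $|\xi^{l-1}|$ and $|\xi^l|$ are both at most $|w|+2R_l$. By Lemma 1(b), (15) and (13), respectively,
$$G_n(\vartheta w)\le G_n(w),\qquad G_n(\xi^0)\le G_n(\vartheta w)+C\varepsilon,\qquad G_n(\xi^l)\le G_n(\xi^{l-1})+\pi_l\varepsilon.$$
Adding these inequalities to (16) gives $E_n(H)\le E_n(w)+C\varepsilon$. We fix $\varepsilon$ with $C\varepsilon\le\eta$. This fixes $R^*$, independently of $n$ and $A$.

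At $t=1$ we have $|H|\le2R^*$ and $\|H\|\le2M+2$. Since $E_n\le E$, we may take
$$L=\sup_{\|v\|\le2M+2}\Psi(v)+2R^*\|\ell(\cdot,2R^*)\|_{L^1}.\qquad∎$$

## 3. PROOFS OF THEOREMS 1 AND 2

*Proof of Theorem 1(i)* By density and rescaling, $S\cap L^\infty\ne\emptyset$, so $\inf_SE<\infty$. By (9) and weak lower semicontinuity, $E_n$ has a minimizer $u^n$ on $S$, and these minimizers are bounded. We may assume that $u^n\to u\in S$ weakly and a.e.

Lemma 1(a) gives $g_n(x,[u^n])\to g(x,[u])$ a.e. By Fatou's lemma and the continuity of $K$ on $L^p$,
$$\liminf\{G_n(u^n)-K(u^n)\}\ge\int_\Omega j(x,[u])\,dx.$$
Also $\liminf\Psi(u^n)\ge\Psi(u)$ and $E_n(u^n)\le\inf_SE$. Hence $u$ minimizes $E$ and $\Psi(u^n)\to\Psi(u)$. By (8), $u^n\to u$ strongly. Up to this point (H2) has not been used.

Since $u^n$ is $(n,0)$-critical, Lemma 2 completes the proof. ∎

*Proof of Theorem 1(ii)* Suppose, for a contradiction, that all solutions with $u\in S$ satisfy $\|u\|<M$. By Lemma 2, for every $M'>M$ there is $\sigma(M')\in(0,1]$ such that, for all large $n$, the set $\{M\le\|w\|\le M'\}$ contains no $(n,\sigma(M'))$-critical point. Put $\sigma_0=\sigma(M+5)$. Let $L$ be given by Lemma 4 for the radius $M+3$ and $\eta=\sigma_0/4$.

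*Step 1: a minimax level above $L$.* Let $\Gamma_\nu$ be the family of compact symmetric subsets of $S$ of Krasnosel'skii genus at least $\nu$. These are the sets admitting no odd continuous map into $\mathbb R^{\nu-1}\setminus\{0\}$. The family is stable under odd continuous maps into $S$.

The set
$$Z=\{w\in S:\tfrac c4\|w\|^2-C_0\le L+1\}$$
is bounded. Since $B_1$ is compact and $b_1(w_1)=1$ on $Z$, there is a finite rank orthogonal projection $\Pi$ of $V$ with $\Pi w_1\ne0$ on $Z$. Fix $\nu>\operatorname{rank}\Pi$. No member of $\Gamma_\nu$ lies in $Z$, so (9) gives
$$c_n:=\inf_{A\in\Gamma_\nu}\max_AE_n\ge L+1\quad\text{for all }n.$$

By hypothesis and density, $b_i$ is positive definite on a $\nu$-dimensional subspace $F_i\subset V\cap L^\infty$. Choose linear isometries $Q_i:\mathbb R^\nu\to(F_i,b_i)$. By the Borsuk–Ulam theorem, $\{(Q_1y,Q_2y):|y|=1\}$ belongs to $\Gamma_\nu$. This set is bounded in $X$ and in $L^\infty$. Hence $c_n\le\bar c$ for some finite $\bar c$ independent of $n$.

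Using (9), choose $M'\ge M+6$ so that, for every $n$, the inequality $E_n(w)\le\bar c+1$ on $S$ implies $\|w\|\le M'-1$. Put $\sigma_1=\min\{\sigma_0,\sigma(M')\}$. Fix $n$ large enough for both shells, with outer radii $M+5$ and $M'$.

*Step 2: descent.* We use the pseudo-gradient construction of Chang [4]. For $w\in S$ with $M<\|w\|<M'$, choose $v_w$ as in (11), with $\sigma=\sigma_0$ if $\|w\|\le M+5$ and $\sigma=\sigma_1$ otherwise. By upper semicontinuity, $E_n^0(w';P_{w'}v_w)<-\sigma$ for $w'$ in a neighbourhood of $w$ of radius less than $1$.

Combine the fields $w'\mapsto P_{w'}v_w$ by a locally finite, locally Lipschitz partition of unity. Multiply by a Lipschitz function of the norm with values in $[0,1]$, supported in $(M,M')$ and equal to $1$ on $[M+1,M'-1]$. Finally take the odd part.

Since $E_n$ is even and $E_n^0(w;\cdot)$ is sublinear, the result is an odd, locally Lipschitz tangent field $Y$ on $S$ with $\|Y\|\le1$ and
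$$E_n^0(w;Y(w))\le\begin{cases}0&\text{on }S,\\-\sigma_1&\text{if }M+1\le\|w\|\le M'-1,\\-\sigma_0&\text{if }M+1\le\|w\|\le M+4.\end{cases}$$
Its flow $\varphi_t$ is global and odd. Along a trajectory, $\frac d{dt}E_n(w)\le E_n^0(w;Y(w))$ for a.e. $t$.

Take $A\in\Gamma_\nu$ with $\max_AE_n<c_n+\sigma_1/2$, and put $A_1=\varphi_1(A)\in\Gamma_\nu$. Trajectories starting in $A$ stay in $S_{M'-1}$, and they travel a distance at most $1$ up to time $1$. Consequently, for $w\in A_1$,
$$E_n(w)\le\begin{cases}c_n-\sigma_1/2&\text{if }\|w\|\ge M+2,\\c_n-\sigma_0/2&\text{if }M+2\le\|w\|\le M+3.\end{cases}\tag{17}$$

*Step 3: the points of small norm.* Let $H$ be given by Lemma 4 for $A_1\cap S_{M+3}$. Define $\psi:A_1\to S$ by
$$\psi(w)=H(\min\{1,M+3-\|w\|\},w)\quad\text{if }\|w\|\le M+3,$$
and $\psi(w)=w$ otherwise. This map is odd and continuous, so $\psi(A_1)\in\Gamma_\nu$. Consider separately the ranges $\|w\|\le M+2$, $M+2\le\|w\|\le M+3$ and $\|w\|\ge M+3$. Lemma 4 and (17) give
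$$\max_{\psi(A_1)}E_n\le\max\{L,\ c_n-\sigma_0/4,\ c_n-\sigma_1/2\}<c_n.$$
This contradicts the definition of $c_n$. Thus $S$ contains solutions of arbitrarily large norm.

*Step 4: the eigenvalues.* For every solution, (5) gives $-\chi\cdot[u]\le k|u|+\kappa|u|^p\in L^1$. So $v=-u$ is allowed in (7). For $u\in S$ we obtain
$$\lambda_1+\lambda_2=(Tu,u)+\int_\Omega\chi\cdot[u]\,dx\ge c\|u\|^2-C\|u\|-\kappa\|u\|_{L^p}^p.$$
By (6), the right side tends to $+\infty$ with $\|u\|$. ∎

*Proof of Theorem 1(iii)* As in Step 4, (5) implies $\chi\cdot[u]\in L^1$. Condition (3) with $\rho=1$ gives
$$|\chi|\le\chi\cdot[u]+\alpha(x,1)(1+|u|^s)\in L^1.$$
Hence every $v\in X\cap L^\infty$ is allowed in (7). ∎

*Proof of Theorem 2* Take $\kappa=0$. As in the proof of Theorem 1(i), minimizers $u^n$ of $E_n$ converge strongly and a.e., along a subsequence, to a minimizer $u$ of $E$ on $S$. They satisfy (10) with $\sigma=0$, for some $\lambda^n$ and $\chi_n$.

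We first transfer (3) to $j_n$. Fix $|\eta|\le\rho$ and write $\zeta_t=\eta+e^{-t}(\zeta-\eta)$ for $t\ge0$. Integration of (3) along this curve gives
$$g(x,\zeta_t)\le g(x,\zeta)+t\{\alpha(x,\rho)(1+(\rho+|\zeta|)^s)+k\rho\}.$$
Since $g\ge0=g(x,0)$, the infimum defining $g_n(x,\xi)$ may be restricted to $|\zeta|\le2|\xi|$. Also $|\xi_t-\zeta_t|\le|\xi-\zeta|$. Therefore
$$g_n(x,\xi_t)\le g_n(x,\xi)+t\{\alpha(x,\rho)(1+(\rho+2|\xi|)^s)+k\rho\}.$$
This holds for all $\xi$, and $g_n$ is Lipschitz, so the expression in braces bounds $g_n^0(x;\xi,\eta-\xi)$. Passing to $j_n$ and maximizing over $\eta$, we find
$$\rho|\chi_n|\le\chi_n\cdot[u^n]+f_{n,\rho},\tag{18}$$
where
$$f_{n,\rho}=\alpha(x,\rho)(1+(\rho+2|u^n|)^s)+k(2\rho+|u^n|).$$
For each $\rho$, the sequence $f_{n,\rho}$ converges in $L^1$.

Testing (10) with $u^n$ and using (18) gives $\|\chi_n\|_{L^1}\le C|\lambda^n|/\rho+C_\rho$. Now fix $v\in X\cap L^\infty$ with $(B_iu_i,v_i)>1/2$ for $i=1,2$. Testing with $(v_1,0)$ and $(0,v_2)$ gives $|\lambda^n|\le C(1+\|\chi_n\|_{L^1})$ for large $n$. Choosing $\rho$ large, we see that $\lambda^n$ is bounded.

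We finish with the equi-integrability argument of [13,14]. The integrals $\int\chi_n\cdot[u^n]$ are bounded, and $\chi_n\cdot[u^n]\ge-k|u^n|$. So these products are bounded in $L^1$. By (18), for measurable $O\subset\Omega$,
$$\int_O|\chi_n|\,dx\le\frac C\rho+\frac1\rho\int_Of_{n,\rho}\,dx.$$
Thus $(\chi_n)$ is equi-integrable. Along a subsequence, $\lambda^n\to\lambda$ and $\chi_n\rightharpoonup\chi$ in $L^1$. Step 2 of Lemma 2 shows that $\chi\in\partial j(x,[u])$ a.e. Passing to the limit in (10) with bounded $v$ gives (7). ∎

## 4. APPLICATION: BONDED ELASTIC LAYERS AND BEAMS

We first verify (H2) in Sobolev spaces. The argument adapts Hedberg's truncation method, which was applied to strongly nonlinear equations in [3,17].

**PROPOSITION 1** *Let $\Omega$ be a bounded Lipschitz domain and $m\ge1$ an integer. Let $V$ be a closed subspace of $H^m(\Omega;\mathbb R^N)$ which is stable under multiplication by $C^\infty(\overline\Omega)$ and in which $V\cap L^\infty$ is dense. Then (H2) holds.*

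*Proof* If $2m>d$, then $V$ is embedded in $L^\infty$. Suppose that $2m\le d$. By a fixed bounded extension operator, we regard all functions as elements of $H^m(\mathbb R^d)$ supported in a fixed ball.

Given $v$, choose $v^l\in X\cap L^\infty$ with $\sum_l\|v^l-v\|\le1$. For $\|w\|\le M$ set
$$f=|\nabla^mw|+|\nabla^mv|+\sum_l|\nabla^m(v^l-v)|,\qquad U=I_mf,\qquad F=\mathcal Mf+|\nabla^mU|.$$
Here $I_af=|x|^{a-d}*f$, and $\mathcal M$ is the Hardy–Littlewood maximal operator. By the theorems of Young, Plancherel and Hardy–Littlewood, $U\in H^m_{\rm loc}$ and $\|U+F\|_{L^2(\Omega)}\le C_1$, where $C_1$ does not depend on $w$.

For $y\in\{U,w,v,v^l\}$ and $i<m$ we have $|\nabla^iy|\le CI_{m-i}f$. This follows from Sobolev's representation formula or, for $U$, by differentiating the kernel. Hedberg's inequality [1, Proposition 3.1.2] states that $I_{m-i}f\le C(I_mf)^{1-i/m}(\mathcal Mf)^{i/m}$. Hence
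$$|\nabla^iy|\le CU^{1-i/m}F^{i/m},\qquad0\le i\le m.\tag{19}$$

Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $t>0$ put $\theta=\phi(U/t)$. By (19) and the chain rule,
$$|\nabla^i\theta|\le C(F/t)^{i/m}\mathbf 1_{\{t<U<2t\}},\qquad1\le i\le m.$$
Leibniz's rule then gives, for $y\in\{v,v^l\}$ and $0\le i\le m$,
$$|\nabla^i((1-\theta)y)|\le|\nabla^iy|\mathbf 1_{\{U>t\}}+C(U+F)\mathbf 1_{\{t<U<2t\}}.\tag{20}$$
These rules are valid on almost every line parallel to an axis. The resulting derivatives belong to $L^2(\Omega)$, so they are weak derivatives.

Let $t_0>0$ and let $\nu$ be a positive integer. The sets $\{t<U<2t\}$ for $t=t_0,2t_0,\dots,2^{\nu-1}t_0$ are disjoint. For one of these values of $t$, the last term in (20) has $L^2(\Omega)$ norm at most $CC_1/\sqrt\nu$. Also $|\Omega\cap\{U>t\}|\le C_1^2/t_0^2$. Thus $\nu$ and $t_0$ can be fixed, independently of $w$, so that $\|\theta v-v\|_{H^m}$ is as small as required. By (19), $\theta=0$ wherever $|v|+|w|>R:=C2^\nu t_0$.

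It remains to show that $\theta v\in X$. Recall that $H^m\cap L^\infty(\Omega)$ is a Banach algebra. The products of $v^l$ with the mollifications of $\theta$ therefore form a bounded family in $X$, whence $\theta v^l\in X$. By (20), the sequence $\theta v^l$ is bounded in $H^m$. It converges to $\theta v$ in $L^2$, so $\theta v\in X$. ∎

Consider now two plane elastic layers over a bounded Lipschitz domain $\Omega\subset\mathbb R^2$. They are clamped at the boundary and joined by an adhesive whose energy $j:\mathbb R^2\to\mathbb R$ depends on the slip $[u]$. We take $V=H_0^1(\Omega;\mathbb R^2)$, $p=2$, $C_i=0$ and
$$a_i(u,v)=\int_\Omega\mathbb A_i\nabla^{\rm sym}u:\nabla^{\rm sym}v\,dx,\qquad(B_iu,v)=\int_\Omega\varrho_i\,u\cdot v\,dx.$$
The symmetric elasticity tensors $\mathbb A_i$ and the densities $\varrho_i$ are measurable, bounded and uniformly positive.

Korn's inequality gives the coercivity of $a_i$, (H1) is clear, and Proposition 1 gives (H2). Condition (6) holds because $S$ is bounded in $L^2$. Suppose that $j$ is locally Lipschitz and even, and that for some $\kappa$
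$$\eta\cdot\xi\ge-\kappa|\xi|(1+|\xi|)\quad\text{for all }\eta\in\partial j(\xi).$$
By Theorem 1(ii), for all $r_1,r_2>0$ there are infinitely many solutions with $\int\varrho_i|u_i|^2dx=r_i$, along which $r_1\lambda_1+r_2\lambda_2\to+\infty$.

An admissible law is $j(\xi)=\exp(\xi_1^2\xi_2^2)-1$. It violates (3) for every $s$ and every $\rho>0$. Indeed, for $\eta=(\rho,0)$ and $\xi=(\rho/4,t)$,
$$\nabla j(\xi)\cdot(\eta-\xi)=\tfrac14\rho^2t^2\exp(\rho^2t^2/16).$$
The energy is infinite if both components of $[u]$ equal $|\log|x-x_0||^{1/3}$ near a point $x_0\in\Omega$. So neither [14] nor the locally Lipschitz theory of [2,11] applies to this law.

Finally, in the two-beam buckling problem of [14] one has $V=H^2(0,l)\cap H_0^1(0,l)$ and $(B_iu,v)=\int_0^lu'v'\,dx$. The number $r_i/2$ is the end shortening of the $i$th beam. The set $S$ is bounded in $L^\infty$, so a locally Lipschitz law $j:\mathbb R\to\mathbb R$ can be made constant on two distant half-lines without changing the problem on $S$. Condition (2) then holds. For any two prescribed positive shortenings, Theorem 1 gives a state in which both beams are buckled. If the law is even, it gives infinitely many such states, with unbounded loads.

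## References

[1] D.R. Adams and L.I. Hedberg (1996). *Function Spaces and Potential Theory*. Springer, Berlin.

[2] M.F. Bocea, D. Motreanu and P.D. Panagiotopoulos (2000). Multiple solutions for a double eigenvalue hemivariational inequality on a sphere-like type manifold. *Nonlinear Anal.*, **42**, 737–749.

[3] H. Brezis and F.E. Browder (1982). Some properties of higher order Sobolev spaces. *J. Math. Pures Appl.*, **61**, 245–259.

[4] K.-C. Chang (1981). Variational methods for non-differentiable functionals and their applications to partial differential equations. *J. Math. Anal. Appl.*, **80**, 102–129.

[5] F.H. Clarke (1983). *Optimization and Nonsmooth Analysis*. Wiley, New York.

[6] M. Degiovanni, M. Marzocchi and V.D. Rădulescu (2000). Multiple solutions of hemivariational inequalities with area-type term. *Calc. Var. Partial Differential Equations*, **10**, 355–387.

[7] M. Degiovanni and S. Zani (1996). Euler equations involving nonlinearities without growth conditions. *Potential Anal.*, **5**, 505–512.

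[8] M. Degiovanni and S. Zani (2000). Multiple solutions of semilinear elliptic equations with one-sided growth conditions. *Math. Comput. Modelling*, **32**, 1377–1393.

[9] J. Fernández Bonder and J.F. Spedaletti (2024). Ljusternik–Schnirelmann eigenvalues for the fractional $m$-Laplacian without the $\Delta_2$ condition. arXiv:2401.18041.

[10] D. Motreanu and Z. Naniewicz (2001). Topological approach to hemivariational inequalities with unilateral growth condition. *J. Appl. Anal.*, **7**, 23–41.

[11] D. Motreanu and P.D. Panagiotopoulos (1997). Double eigenvalue problems for hemivariational inequalities. *Arch. Rational Mech. Anal.*, **140**, 225–251.

[12] Z. Naniewicz (2003). Pseudomonotone semicoercive variational-hemivariational inequalities with unilateral growth condition. *Control Cybernet.*, **32**, No. 2.

[13] Z. Naniewicz and P.D. Panagiotopoulos (1995). *Mathematical Theory of Hemivariational Inequalities and Applications*. Marcel Dekker, New York.

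[14] P.D. Panagiotopoulos, M. Bocea and V. Rădulescu (2003). Inequality problems with nonlocally Lipschitz energy functional: existence results and applications to nonsmooth mechanics. *Appl. Anal.*, **82**, 561–574.

[15] B. Pellacci and M. Squassina (2004). Unbounded critical points for a class of lower semicontinuous functionals. *J. Differential Equations*, **201**, 25–62.

[16] M. Tienari (2000). Ljusternik–Schnirelmann theorem for the generalized Laplacian. *J. Differential Equations*, **161**, 174–190.

[17] J.R.L. Webb (1980). Boundary value problems for strongly nonlinear elliptic equations. *J. London Math. Soc. (2)*, **21**, 123–132.
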